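# The Steady State of Topologically Ordered Competitive Sampling for General Observation Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Competitive sampling maintains a triangulation whose vertices are past observations of an IID process. Lemmon (1994) asserted that, for uniform observations and multiresolution topologies, the steady-state vector of cell probabilities is uniformly distributed, and argued heuristically for an extension to smooth densities. This paper shows that the assertion fails in every dimension above one and finds the correct law. A modified rule attains the asserted law exactly, as well as arbitrarily concentrated Dirichlet laws. The main theorem removes the assumption of uniform observations. On balanced topologies, in any dimension, and for every density with an integrable logarithm, the whole vector of cell probabilities asymptotically has the same law as in the uniform case. This holds for both the original and the modified rules. For uniform observations, the associated Gibbs sampler is also shown to relax in polynomial time on every multiresolution topology.*

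**Keywords**—Competitive learning, Equiprobable partitions, Stacked triangulations, Dirichlet distribution, Spectral gap.

## 1. INTRODUCTION

A stream of independent and identically distributed (IID) observations can be summarized by dividing the observation space into $N$ cells. The label of a cell is most informative when the cells are equally probable. Since the observation density is unknown, one wants an updating rule that approaches this goal whatever the density may be.

Kohonen's feature map does not generally do so, even on the line (Ritter & Schulten, 1986), and later incremental rules were designed to equalize activation probabilities (Van Hulle, 1997). Tukey's (1947) statistically equivalent blocks have distribution-free probabilities, but they are cut along level sets of auxiliary functions. In the competitive sampling (CS) algorithm of Lemmon (1994), the cells are simplices spanned by stored observations. A new observation may replace a vertex only if the triangulation remains valid.

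Lemmon's main result (Theorems 7 and 8 and Corollary 1 there) concerns uniform observations and multiresolution topologies. It asserts that the steady-state vector $V$ of cell probabilities is uniform on the probability simplex, so that each entry has mean $1/N$. Nonuniform densities are treated heuristically, by supposing that a smooth change of coordinates carries cells approximately onto simplices. That supposition is problematic in dimension $m\ge2$, where multiresolution refinement never subdivides an edge.

This paper corrects and strengthens that result. Theorem 1 gives the true steady state of Lemmon's rule, which differs from the asserted one when $m\geq2$. It also gives rules for which $V$ is exactly $\mathrm{Dirichlet}(a,\dots,a)$, for any integer $a\ge1$. The main result, Theorem 4, shows that on balanced topologies these laws persist, up to an $\ell^1$ error tending to zero, for every density $p$ with $\int|\log p|<\infty$. Such a density may be discontinuous, unbounded, and not bounded away from zero.

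The rate of convergence is well understood on the line (Randall & Winkler, 2005; Caputo, Labbé, & Lacoin, 2020). The latter authors determine the spectral gap and mixing time of the Gibbs sampler, including Beta-resampling versions with symmetric Dirichlet steady states. Their proofs use the order of the line. Theorem 2 gives a polynomial bound in every fixed dimension. The present author knows of no earlier form of Theorem 2 or Theorem 4 for $m\ge2$.

Section 2 defines the topologies and Section 3 the algorithms. Uniform observations are treated in Section 4 and nonuniform observations in Section 5, which does not depend on Subsections 4.2 and 4.3. Section 6 summarizes the results and their limits.

## 2. TOPOLOGICAL ORDERING

Let $\Omega\subset\mathbb R^m$ be a simplex with ordered vertices, and normalize volume so that $|\Omega|=1$. The observations have law $\mu$, with a density $p$ that is positive almost everywhere on $\Omega$.

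A *multiresolution topology*, or stacked triangulation, is described by a finite rooted tree $\mathcal T$. Each inner node $u$ has children $u0,\dots,um$ and carries a *prototype* $x_u$. Each node $t$ has an ordered simplex $S_t$. The root has $\Omega$, and $S_{uj}$ is obtained by replacing vertex $j$ of $S_u$ with $x_u$. The simplices of the leaves are the *cells*, and

$$V=(V_i)_{i\text{ leaf}},\qquad V_i=\mu(S_i).$$

The subtree $\mathcal T_t$ rooted at $t$ has $n_t$ inner nodes and $N_t=mn_t+1$ leaves. At the root these numbers are $n\ge1$ and $N$. The tree is *complete* if all leaves have equal depth. It is *$\beta$-balanced* if $N_{uj}\ge\beta N_u$ for all $u,j$. Dividing the prototypes as evenly as possible gives an $(m+1)^{-2}$-balanced tree for every $n$.

A node may also carry *witnesses*, which are stored observations that are not vertices of cells. Lemmon's rule, denoted $\mathrm{CS}_0$, has none. For an integer $a\ge1$, the rule $\mathrm{CS}_a$ has $m-1$ witnesses at each inner node and $a-1$ at each leaf. Prototypes and witnesses are together called *sites*. The number of sites in $\mathcal T_t$ is

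$$k_t=n_t\ \text{ under }\mathrm{CS}_0,\qquad k_t=aN_t-1\ \text{ under }\mathrm{CS}_a\ (a\geq1).\tag{1}$$

Write $M$ for the total number of sites and, at an inner node, $\ell_u=\sum_jk_{uj}$. Then $k_u-m\le\ell_u\le k_u-1$.

The *host* of a site at node $t$ is $S_t$. An ensemble $X=(x_s)$ is *admissible* if every site lies in the interior of its host. Let $\mathcal A$ be the set of admissible ensembles. Let $\lambda_s$ be the barycentric coordinates of $x_s$ in its host, so that $\lambda_s$ lies in the open probability simplex $\Delta\subset\mathbb R^{m+1}$. This encoding of stacked triangulations appears in Selig (2013). A *test simplex* is either a cell, or a simplex obtained by replacing one vertex of a witness's host with that witness.

**LEMMA 1.** *An ensemble is admissible if and only if all its test simplices have positive signed volume. The map $X\mapsto(\lambda_s)$ is a diffeomorphism of $\mathcal A$ onto $\Delta^M$. If $d\lambda$ denotes the uniform probability measure on $\Delta^M$, then*

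$$dX=\prod_u\prod_j\lambda_{u,j}^{k_{uj}}\,d\lambda .\tag{2}$$

*Proof.* The signed volume of $S_u$ is the sum of those of its children, and barycentric coordinates are ratios of signed volumes. This gives the first assertion. Now place the sites from the root downward. Given its host $S_t$, a site is an affine function of $\lambda_s$, with $dx_s=|S_t|\,d\lambda_s$. Since $|S_{uj}|=\lambda_{u,j}|S_u|$, the factor $\lambda_{u,j}$ occurs once for each site in $\mathcal T_{uj}$. ■

## 3. COMPETITIVE SAMPLING ALGORITHM

The *neighborhood cell* $C_s(X)$ consists of the positions to which site $s$ alone can be moved without destroying admissibility. By Lemma 1 it is an intersection of halfspaces, and under $\mathrm{CS}_0$ it is Lemmon's neighborhood cell. Let $L$ bound the number of neighborhood cells that can contain one point; $L=M$ always suffices. Starting from an admissible ensemble, repeat the following steps.

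1. Read an observation $y$ and tag every site $s$ with $y\in C_s(X)$.
2. If $r$ sites are tagged, then with probability $r/L$ replace a uniformly chosen tagged site by $y$.

**LEMMA 2.** *The chain is reversible with respect to*

$$\pi_p(dX)=Z_p^{-1}\,\mathbf 1_{\mathcal A}(X)\prod_sp(x_s)\,dX,\tag{3}$$

*where $Z_p$ is the normalizing constant. It converges to $\pi_p$ in total variation from every absolutely continuous initial law.*

*Proof.* Site $s$ moves to $y\in C_s(X)$ with density $p(y)/L$. Multiplication by (3) gives an expression symmetric in $x_s$ and $y$, so the transition operator $P$ is self-adjoint on $L^2(\pi_p)$.

If $Pf=f$, then $f$ is unchanged by almost every move. It is therefore almost everywhere constant on each product of balls in $\mathcal A$, and hence on the connected set $\mathcal A$. If $Pf=-f$, then $f$ takes opposite values at almost every pair of positions in $C_s(X)$, which forces $f=0$. The spectral theorem gives $P^th\to1$ for every initial density $h\in L^2(\pi_p)$. Approximation extends the convergence to $L^1$. ■

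**REMARK 1.** For $\mathrm{CS}_0$ and $p\equiv1$, the stationary law (3) is that of Lemmon's Theorem 5. In general it is the law of $M$ independent observations conditioned to be admissible.

**REMARK 2.** In the *waiting version* of the algorithm, one chooses a uniform site $s$ and replaces it by the next observation that falls in $C_s(X)$. This is the Gibbs sampler for $\pi_p$. Neither version requires knowledge of $p$.

## 4. UNIFORM OBSERVATION PROCESSES

In this section $p\equiv1$, the steady state is written $\pi_1$, and the positive constants $c,C$ depend only on $m$.

### 4.1. Steady-State Volumes

**THEOREM 1.** *Under $\pi_1$ the vectors $\lambda_s$ are independent. They are uniform for witnesses, and $\lambda_u\sim\mathrm{Dirichlet}(k_{u0}+1,\dots,k_{um}+1)$ for prototypes. Consequently:*

1. *Under $\mathrm{CS}_a$ with $a\geq1$, $V\sim\mathrm{Dirichlet}(a,\dots,a)$ for every tree and dimension.*
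2. *Under $\mathrm{CS}_0$, the density of $V$ on the probability simplex is proportional to*
$$\prod_{u\text{ inner}}\Big(\sum_{i\text{ leaf of }\mathcal T_u}V_i\Big)^{1-m}.\tag{4}$$
*If $m\ge2$, this density is constant only when $n=1$, and all the means $EV_i$ equal $1/N$ if and only if the tree is complete.*

*Proof.* The laws of the $\lambda_s$ follow from (2). For part 1, put independent $\mathrm{Gamma}(a)$ variables on the leaves, and let $\Gamma_t$ be their sum over $\mathcal T_t$. The proportions of independent gamma variables of a common scale are Dirichlet and independent of their sum. Applying this from the leaves upward shows that the vectors $(\Gamma_{uj}/\Gamma_u)_j$ are independent, with Dirichlet parameters $aN_{uj}=k_{uj}+1$. Thus $V$ has the law of $(\Gamma_i/\Gamma_{\rm root})_i$.

By (1), the density of $(\lambda_u)$ under $\mathrm{CS}_0$, relative to its law under $\mathrm{CS}_1$, is proportional to

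$$\prod_{u,j}\lambda_{u,j}^{(1-m)n_{uj}}=\prod_u|S_u|^{1-m}.$$

Together with part 1, this proves (4). By independence, all means equal $1/N$ exactly when $E\lambda_{u,j}=N_{uj}/N_u$ for all $u,j$. This says that $(n_{uj}+1)/(mn_{uj}+1)$ does not depend on $j$. For $m\ge2$ the ratio is strictly decreasing in $n_{uj}$. The condition is therefore that sibling subtrees always have equal size, which means that the tree is complete. ■

**REMARK 3.** For $m=n=2$, the five mean areas under Lemmon's rule are $\frac14,\frac14,\frac16,\frac16,\frac16$. This contradicts Theorems 7 and 8 and Corollary 1 of Lemmon (1994). The argument there transfers a constant density through the bijection $X\mapsto V$, whose Jacobian is not constant. Laws of the form (4) are known as hyper-Dirichlet or Dirichlet-tree distributions (Dennis, 1991).

### 4.2. Rate of Convergence

Changing one coordinate $\lambda_u$ moves every site below $u$. Such a motion can be imitated efficiently by single-site moves when the cells below $u$ are not too thin. The proof arranges this by resampling the coordinates from the leaves upward. It uses path comparison (Jerrum & Sinclair, 1989) and local norms like those of the Dikin walk (Kannan & Narayanan, 2012).

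For bounded $f$, put $\mathcal E(f)=\sum_sE\operatorname{Var}(f\mid X_{-s})$, where $X_{-s}$ denotes all sites other than $s$. For a simplex $R$ with vertices $v_j$, define

$$\|\xi\|_R=\sum_j|c_j|,\qquad\text{where }\ \xi=\sum_jc_jv_j,\quad\sum_jc_j=0.$$

If $R\subset S$, the barycentric coordinates of $R$ are bounded in absolute value by $|S|/|R|$ on $S$. Hence

$$\|\xi\|_R\le(m+1)\frac{|S|}{|R|}\|\xi\|_S.\tag{5}$$

Suppose $R'$ is obtained by moving each vertex of $R$ at most $r<1$ in $\|\cdot\|_R$. In homogeneous coordinates the vertex matrix is multiplied by $I+H$, where $H$ has $\ell^1$ operator norm at most $r$. Orientation is therefore preserved, and

$$(1-r)\|\xi\|_{R'}\le\|\xi\|_R\le(1+r)\|\xi\|_{R'}.\tag{6}$$

Let $\|\cdot\|_{s,X}$ be the maximum of $\|\cdot\|_R$ over the test simplices with vertex $x_s$. Put $\rho=1/(10mM)$ and

$$Q(X)=\{W:\|w_s-x_s\|_{s,X}\le\rho\text{ for all }s\}.$$

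By Lemma 1, $Q(X)\subset\mathcal A$. Let $\Lambda(X)$ be the average of $(f(W)-f(X))^2$ over $W\in Q(X)$.

**LEMMA 3.** *One has $E\Lambda(X)\le8M\mathcal E(f)$. If $\|x'_s-x_s\|_{s,X}\le\rho^2$ for all $s$, then*

$$(f(X')-f(X))^2\le4\Lambda(X)+4\Lambda(X').$$

*Proof.* Number the sites, draw $X\sim\pi_1$, and draw $W$ uniformly from $Q(X)$. Let $H_s$ take its first $s$ sites from $W$ and the rest from $X$. Fix a value $H$ of $H_s$. By (6), each changed site $i$ was drawn from a ball with at least the volume of a $\|\cdot\|_{i,H}$-ball of radius $\rho/(1+\rho)$. Its old position lies within distance $\rho/(1-\rho)$ of its new one in that norm. Integrating over the old positions bounds the density of $H_s$ relative to $\pi_1$ by $((1+\rho)/(1-\rho))^{mM}\le2$.

Put $g_s=f-E[f\mid X_{-s}]$. Then $f(H_s)-f(H_{s-1})=g_s(H_s)-g_s(H_{s-1})$ has second moment at most $8Eg_s^2$. Summation and the Cauchy–Schwarz inequality give the first assertion.

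For the second, (6) shows that $Q(X)\cap Q(X')$ contains the product of the $\|\cdot\|_{s,X}$-balls of radius $\rho(1-2\rho)$ about the $x_s$. This product fills a fraction at least $((1-2\rho)/(1+\rho^2))^{mM}\ge\frac12$ of each set. Average over it the inequality

$$(f(X')-f(X))^2\le2(f(W)-f(X))^2+2(f(W)-f(X'))^2.\qquad■$$

**LEMMA 4.** *Let $\lambda\in\Delta$ be Dirichlet with parameters $\alpha_j\ge1$, and let $U$ be independent and uniform on $[-1,1]^{m+1}$. Define $\lambda'\in\Delta$ by $\lambda'_j\propto\lambda_je^{\varepsilon U_j}$, where $0<\varepsilon\le1$. For bounded $\phi$,*

$$\operatorname{Var}\phi(\lambda)\le C\varepsilon^{-2}E(\phi(\lambda')-\phi(\lambda))^2.$$

*Proof.* Write $\lambda_j\propto e^{G_j}$, where the $e^{G_j}$ are independent $\mathrm{Gamma}(\alpha_j)$ variables, and write $\phi(\lambda)=h(G)$. Each $G_j$ has a log-concave density and variance at most $\pi^2/6$. Bobkov (1999) proved that a real log-concave variable $Y$ satisfies $\operatorname{Var}g(Y)\le12\operatorname{Var}(Y)\,Eg'(Y)^2$ for smooth $g$. Tensorization gives $\operatorname{Var}g(G)\le20E|\nabla g(G)|^2$.

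Apply this to $g(z)=\int h(z+\varepsilon y)\chi(y)\,dy$, where $\chi$ is a fixed smooth probability density supported in the cube. Since $\int\chi=1$ and $\int\nabla\chi=0$, both $|g(z)-h(z)|^2$ and $\varepsilon^2|\nabla g(z)|^2$ are at most $CE(h(z+\varepsilon U)-h(z))^2$. Finally, $\operatorname{Var}h\le2E(h-g)^2+2\operatorname{Var}g$. ■

**LEMMA 5.** *With $\pi_1$-probability at least $\frac12$, every test simplex has volume at least $\delta=cM^{-2m-2}$.*

*Proof.* If $Y\sim\mathrm{Beta}(\alpha,A-\alpha)$ with integers $1\le\alpha<A$, then

$$EY^{-1/2}=\prod_{x=\alpha}^{A-1}\frac{x}{x-1/2}\le\frac A\alpha .$$

Thus $E\lambda_{u,j}^{-1/2}\le(k_u+m)/(k_{uj}+1)$. The integers $k_u$ decrease strictly along a path, so independence gives

$$E|S_t|^{-1/2}\le(M+1)\prod_{k=1}^M\frac{k+m}{k+1}=\binom{M+m}{m}.$$

A witness's test simplex contributes a further factor at most $m+1$. There are at most $2(m+1)M$ test simplices. By Markov's inequality, the probability that one has volume below $\delta$ is at most $CM^{m+1}\delta^{1/2}$, which is at most $\frac12$ for small $c$. ■

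**THEOREM 2.** *For every multiresolution topology and every rule $\mathrm{CS}_a$, $a\ge0$, the waiting version has spectral gap at least $cM^{-4m-12}$. If the initial law has density $h$ relative to $\pi_1$, its total variation distance from $\pi_1$ after $t$ replacements is at most $\|h\|_{L^2(\pi_1)}\exp(-ctM^{-4m-12})$.*

*Proof.* For a prototype $u$, let $\mathcal G_u$ be the event that, for each $j$, all test simplices belonging to $\mathcal T_{uj}$ have volume at least $\delta|S_{uj}|$. This event depends only on the coordinates $\lambda_s$ strictly below $u$. For a witness $s$, let $\mathcal G_s$ be the sure event.

Take independent coordinate vectors $\lambda,\tilde\lambda$ with law $\pi_1$, and let $\mathcal G$ be the event of Lemma 5 for $\tilde\lambda$. Then $\operatorname{Var}f\le2E[(f(\lambda)-f(\tilde\lambda))^2;\mathcal G]$. Change $\lambda$ into $\tilde\lambda$ one coordinate at a time, deepest nodes first. On $\mathcal G$, the event $\mathcal G_s$ holds when coordinate $s$ is changed. Cauchy–Schwarz and independence of the coordinates give

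$$\operatorname{Var}f\le4M\sum_sE[\mathbf 1_{\mathcal G_s}\operatorname{Var}(f\mid\lambda_{-s})].\tag{7}$$

For a witness, conditioning on $\lambda_{-s}$ is conditioning on $X_{-s}$, so the summand is at most $\mathcal E(f)$.

For a prototype $u$, perturb $\lambda_u$ as in Lemma 4 with $\varepsilon=\delta\rho^2/(9(m+1))$, keeping all other coordinates fixed. Call the new ensemble $X'$. If $v_i$ are the vertices of $S_u$, then $x_u$ moves by $\xi=\sum_id_iv_i$ with $|d_i|\le3\varepsilon\lambda_{u,i}$. For each $j$,

$$\xi=\frac{d_j}{\lambda_{u,j}}x_u+\sum_{i\ne j}\Big(d_i-\frac{d_j\lambda_{u,i}}{\lambda_{u,j}}\Big)v_i,$$

so $\|\xi\|_{S_{uj}}\le9\varepsilon$, however thin $S_{uj}$ is. A site in $\mathcal T_{uj}$ keeps its barycentric coordinates in $S_{uj}$, and so moves by $r\xi$ for some $r\in[0,1]$. No other site moves. Every test simplex with a moving vertex belongs to some $\mathcal T_{uj}$. On $\mathcal G_u$, inequality (5) therefore gives $\|x'_s-x_s\|_{s,X}\le\rho^2$ for all $s$.

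For fixed $U$, the perturbation is a translation in log-ratio coordinates and preserves $d\lambda_u/\prod_j\lambda_{u,j}$. The density of $\lambda_u$ relative to this measure is proportional to $\prod_j\lambda_{u,j}^{k_{uj}+1}$. Hence the law of $X'$ is at most $e^{2\varepsilon(M+m)}\pi_1\le2\pi_1$.

Lemmas 3 and 4 now bound the summand in (7) by $C\varepsilon^{-2}M\mathcal E(f)$. Thus $\operatorname{Var}f\le CM^{4m+11}\mathcal E(f)$. The waiting version has Dirichlet form $\mathcal E/M$, which gives the gap. Its transition operator is an average of orthogonal projections and is therefore nonnegative, which gives the convergence bound. ■

### 4.3. General Simplicial Topologies

The multiresolution hypothesis cannot be dropped from Theorem 2. For a general triangulation, call an ensemble admissible when all its cells are positively oriented.

**THEOREM 3.** *For every $k$ there is a triangulation of a triangle with $4k+3$ interior vertices on which the waiting version of $\mathrm{CS}_0$ has spectral gap at most $Ce^{-ck}$, even on one connected component of the admissible set.*

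*Proof.* Let $\Omega=P_0P_1P_2$, with indices modulo 3. Begin with the octahedral triangulation. It has four *main* triangles, $y_iP_{i+1}P_{i+2}$ and $y_0y_1y_2$, and three *corner* triangles $P_iy_{i+2}y_{i+1}$. Insert a multiresolution topology with $k$ prototypes into each main triangle. By (2), the stationary density of $(y_0,y_1,y_2)$ is proportional to $\Pi^k$, where $\Pi$ is the product of the four main areas.

On the closure of its domain, $\Pi\le4^{-4}$, with equality only if the main areas are $\frac14$ and the corner areas vanish. In that case

$$y_i=\tfrac14\big(P_i+3r_iP_{i+1}+3(1-r_i)P_{i+2}\big),\qquad r_i\in[0,1].$$

For such points the $i$th corner area is $(9r_{i+1}(1-r_{i+2})-1)/16$. The map $r\mapsto1/(9(1-r))$ is increasing, so all three vanish exactly when $r_0=r_1=r_2=(3\pm\sqrt5)/6$. For a common value strictly between these roots, the corner areas lie in $(0,5/64]$ and the central area is at least $1/64$. Both maximizers therefore lie in the closure of one component, and a reflection of that component exchanges them.

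Take small symmetric neighborhoods $O_\pm$ of the maximizers. Outside their union $\Pi$ is bounded away from its supremum, so the complement has probability at most $Ce^{-ck}$. The maximizers differ in all three points, so no single move joins $O_+$ to $O_-$. The indicator of $O_+$ thus has variance tending to $\frac14$ and Dirichlet form at most $Ce^{-ck}$. ■

## 5. NONUNIFORM OBSERVATION PROCESSES

For general $p$ the coordinates $\lambda_s$ are dependent, and some cells remain long however large $N$ becomes. The analysis rests on a deterministic fact: unless the cell probabilities are very uneven, $p$ is almost constant on most cells.

### 5.1. Geometry of Deep Partitions

In this subsection, consider any tree whose leaves $b$ have depth at least $d$, with any admissible placement of its prototypes. Assign to each inner node a probability vector $q_u$ with entries at least $\gamma>0$. Define weights by $w_{\rm root}=1$ and $w_{uj}=w_uq_{uj}$.

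**LEMMA 6.** *There is $\kappa=\kappa(m,\gamma)<1$ such that*

$$\sum_b\sqrt{w_b|S_b|}\,\operatorname{diam}S_b\le\kappa^{\lfloor d/(m+1)\rfloor}\operatorname{diam}\Omega .$$

*Proof.* Put $\varphi_t=\sqrt{w_t|S_t|}$. Then

$$\sum_j\varphi_{uj}=\varphi_u\Big(1-\tfrac12\sum_j\big(\sqrt{q_{uj}}-\sqrt{\lambda_{u,j}}\big)^2\Big).\tag{8}$$

Diameters do not increase under refinement, so neither does the sum in the lemma. It suffices to show that $m+1$ full generations below a node $t$ reduce its term by a fixed factor. Follow the path $t_0=t,t_1,\dots,t_{m+1}$, where $t_{i+1}$ is child $i$ of $t_i$.

Suppose some $\lambda_{t_i}$, $i\le m$, has an entry below $\gamma/2$, and take the first such $i$. Then $\varphi_{t_i}\ge(\gamma/2)^m\varphi_t$. By (8), the split at $t_i$ loses at least a fraction $\gamma/24$ of $\varphi_{t_i}$.

Otherwise $\varphi_{t_{m+1}}\ge(\gamma/2)^{m+1}\varphi_t$. The last vertex $v$ of $S_t$ is a vertex of each of $S_{t_0},\dots,S_{t_m}$, so each of $x_{t_0},\dots,x_{t_m}$ puts barycentric weight at least $\gamma/2$ on $v$. These prototypes are the vertices of $S_{t_{m+1}}$. That simplex therefore lies in $\frac\gamma2v+(1-\frac\gamma2)S_t$, and its diameter is at most $(1-\frac\gamma2)\operatorname{diam}S_t$.

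In both cases $\kappa=1-(\gamma/2)^{m+2}/12$ suffices. ■

Let $\tau(S)$ be the total variation distance between $\mu(\cdot\mid S)$ and the uniform law on $S$. Define

$$D=\sum_bw_b\log\frac{w_b}{\mu(S_b)},\qquad T=\sum_bw_b\tau(S_b).\tag{9}$$

**LEMMA 7.** *For every $A>0$ there is a sequence $\delta_d\to0$, depending only on $A,p,\Omega,\gamma$, such that $D\le A$ implies $T\le\delta_d$.*

*Proof.* Fix $0<r<1$ and a Lipschitz function $h$. Since $\sum_bw_b\log^+(\mu(S_b)/w_b)\le1$,

$$\sum_{b:\ \mu(S_b)<rw_b}w_b\le\frac{A+1}{\log(1/r)}.\tag{10}$$

Comparing $p$ and its average on $S_b$ with $h$ and its average gives

$$\mu(S_b)\tau(S_b)\le\int_{S_b}|p-h|+\operatorname{Lip}(h)\,|S_b|\operatorname{diam}S_b.$$

For the leaves not counted in (10), $w_b\tau(S_b)\le\min\{w_b,\mu(S_b)\tau(S_b)/r\}$. Apply $\min\{w,x+y\}\le x+\sqrt{wy}$, followed by Cauchy–Schwarz and $\sum_b\varphi_b\le1$. The result is

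$$T\le\frac{A+1}{\log(1/r)}+\frac{\|p-h\|_1}{r}+\Big(\frac{\operatorname{Lip}(h)}r\sum_b\varphi_b\operatorname{diam}S_b\Big)^{1/2}.$$

Choose $r$ small, then $h$ close to $p$ in $L^1$, and then $d$ large using Lemma 6. ■

### 5.2. Steady-State Probabilities

Fix $m$, $\beta>0$, and a rule $\mathrm{CS}_a$, $a\ge0$. Limits are taken along any sequence of $\beta$-balanced trees with $N\to\infty$. Constants $c,C$ now depend on $m,\beta,a$. Constants $C_B$ may also depend on a large threshold $B$, which is held fixed as $N\to\infty$. None of them depends on $p$.

The nodes with $N_u>B$ form the *skeleton*. Their children outside the skeleton are the *blocks*. A block satisfies $\beta B<N_b\le B$, so its subtree has one of finitely many shapes and its depth is at least $\log(N/B)/\log(1/\beta)$.

For $B$ large, all skeleton nodes and blocks satisfy $N_t/(2m)\le k_t\le(a+1)N_t$. At skeleton nodes set

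$$q_{uj}=k_{uj}/\ell_u\ \ge\ \gamma:=\frac{\beta}{2m(a+1)}.$$

Define $w_t$, $D$ and $T$ as in Subsection 5.1, with the blocks as leaves.

Put $\eta=1/(2m)$. Since $N_{uj}\le(1-\beta)N_u$, the sum of $N_u^{-\eta}$ along any skeleton path is at most $CB^{-\eta}$. Summing over the leaves of $\mathcal T_t$ gives

$$\sum_{u\text{ skeleton in }\mathcal T_t}N_u^{1-\eta}\le CB^{-\eta}N_t.\tag{11}$$

Moreover, $Mw_t/k_t$ is the product of the factors $k_u/\ell_u\in[1,1+2m^2/N_u]$ over the strict ancestors of $t$. For $B$ large it follows that

$$k_t\le Mw_t\le2k_t,\qquad Mw_u\le2\ell_u\tag{12}$$

for skeleton nodes or blocks $t$ and skeleton nodes $u$.

Let $z_t(S)$ be the probability that $k_t$ independent points from $\mu(\cdot\mid S)$ form an admissible ensemble for $\mathcal T_t$ in the ordered simplex $S$. For uniform points this probability is a constant $z_t>0$, by affine invariance.

Take any set $\mathcal U$ of inner nodes that contains the root and is closed under taking ancestors. Let $\partial\mathcal U$ be the set of children of its nodes that lie outside it. Let $Y$ comprise the sites at nodes of $\mathcal U$. Let $\nu$ be the law obtained by drawing these sites from the root downward, each from $\mu$ conditioned on its host. With $\theta_{uj}=\mu(S_{uj})/\mu(S_u)$, integrating (3) over the other sites gives

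$$Z_p\,\pi_p(dY)=\prod_{u\in\mathcal U}\prod_j\theta_{uj}^{k_{uj}}\prod_{t\in\partial\mathcal U}z_t(S_t)\;\nu(dY).\tag{13}$$

As in Lemma 1, the factor $\theta_{uj}$ occurs once for each site in $\mathcal T_{uj}$.

The natural reference value for this weight is

$$Z_t^*=\prod_{u\text{ skeleton in }\mathcal T_t}\ \prod_jq_{uj}^{k_{uj}}\prod_{b\text{ block in }\mathcal T_t}z_b,\qquad Z^*=Z^*_{\rm root}.$$

It does not depend on $p$. The next two lemmas show that $Z_p$ is not much smaller than $Z^*$.

**LEMMA 8.** *There is $\varepsilon_B=CB^{-\eta}$ such that, for every skeleton node $t$ and simplex $S\subset\Omega$, with $g=\mu(S)/|S|$,*

$$\log\frac{z_t(S)}{Z_t^*}\ge-\varepsilon_Bk_t-C_B\frac{k_t}{|S|}\int_S\log^+\frac gp.$$

*Proof.* By (2), applied in $S$,

$$z_t(S)=\int\prod_s\frac{p(x_s)}g\prod_{u,j}\lambda_{u,j}^{k_{uj}}\,d\lambda .$$

Define a trial law with independent coordinates as follows. At a skeleton node, $\lambda_u$ is uniform on

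$$\{\lambda\in\Delta:\lambda_j\ge(1-N_u^{-\eta})q_{uj}\text{ for all }j\},$$

a simplex of relative measure $N_u^{-\eta m}=N_u^{-1/2}$. Witnesses at skeleton nodes are uniform in their hosts. Within each block, use the law of Theorem 1. Write $\hat E$ for expectation under this law. Restricting the integral to its support gives

$$z_t(S)\ge Z_t^*\prod_{u\text{ skeleton in }\mathcal T_t}\Big[N_u^{-1/2}(1-N_u^{-\eta})^{\ell_u}\Big]\ \hat E\prod_s\frac{p(x_s)}g.$$

Each bracket is at least $\exp(-CN_u^{1-\eta})$. By (11), their product is at least $e^{-\varepsilon_Bk_t}$. By Jensen's inequality, it remains to show that the trial densities of the sites sum to at most $C_Bk_t/|S|$.

Under the trial law, each skeleton node or block $v$ in $\mathcal T_t$ satisfies

$$|S_v|\ge|S|\frac{w_v}{w_t}\prod_u(1-N_u^{-\eta})\ge c\,\frac{|S|N_v}{k_t},$$

where the product runs over the strict ancestors of $v$ in $\mathcal T_t$. Given $S_u$, each of the at most $m$ sites at a skeleton node $u$ has density at most

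$$N_u^{1/2}\frac{\mathbf 1_{S_u}}{|S_u|}\le CN_u^{-1/2}\frac{k_t}{|S|}\mathbf 1_{S_u}.$$

Given $S_b$, the sites of a block are uniform points conditioned on an event of probability $z_b$. Their densities sum to at most $k_b\mathbf 1_{S_b}/(z_b|S_b|)\le C_Bk_t\mathbf 1_{S_b}/|S|$.

In each realization, the simplices whose interiors contain a given point lie on one path. That path contains at most one block, and its skeleton nodes satisfy $\sum N_u^{-1/2}\le C$. Summing the conditional densities and taking expectations proves the required bound. ■

**LEMMA 9.** *If $\int_\Omega|\log p|<\infty$, then $\liminf M^{-1}\log(Z_p/Z^*)\ge-\varepsilon_B$.*

*Proof.* Let $p_K$ be $\min\{p,K\}$ normalized to a density. Then $Z_p\ge(\int\min\{p,K\})^MZ_{p_K}$. Letting $K\to\infty$ shows that it suffices to treat bounded densities, so assume $p\le K$.

Fix $d\ge1$. For large $N$, all nodes of depth at most $d$ are in the skeleton. Pass to a subsequence that attains the lower limit and on which $q_u$ converges for every $u$ of depth less than $d$.

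For a fixed host, the map $\lambda_u\mapsto\theta_u$ is continuous on the closed probability simplex and sends every face into itself. It is therefore surjective, by a standard consequence of Brouwer's theorem, and interior points have only interior preimages. The prototypes of depth less than $d$ can thus be placed successively so that $\theta_u=\lim q_u$.

Take $\mathcal U$ to be the set of nodes of depth less than $d$. By continuity, there is a nonempty open set $O$ of placements $Y$, independent of $N$, on which $|\log(\theta_{uj}/q_{uj})|\le d^{-2}$ for all $u\in\mathcal U$, all $j$, and all large $N$. Since $p>0$ almost everywhere, $\nu(O)>0$.

Let $Y\in O$, and let $g$ be the function equal to the average of $p$ on each simplex $S_t$ of depth $d$. For these nodes $|\log(\mu(S_t)/w_t)|\le1/d$. By (12), $k_t/|S_t|\le eMg$ on $S_t$. Lemma 7, with $A=1$, gives

$$\|g-p\|_1=2\sum_t\mu(S_t)\tau(S_t)\le2e\delta_d.$$

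Splitting the integral according to whether $p\ge r$ gives

$$\int_\Omega g\log^+\frac gp\le\omega_d:=K\inf_{r>0}\Big(\frac{2e\delta_d}r+\int_{\{p<r\}}\log^+\frac Kp\Big).$$

Integrability of $\log p$ implies $\omega_d\to0$.

On $O$, replacing $\theta$ by $q$ in (13) costs a factor at most $e^{M/d^2}$ at each of the $d$ levels. Integrating (13) over $O$ and applying Lemma 8 at depth $d$ therefore yields

$$Z_p\ge\nu(O)\,Z^*\exp\{-M(1/d+\varepsilon_B+C_B\omega_d)\}.$$

The lower limit is at least $-1/d-\varepsilon_B-C_B\omega_d$. Let $d\to\infty$. ■

**THEOREM 4.** *Fix $m\geq1$, $\beta>0$, a rule $\mathrm{CS}_a$ with $a\ge0$, and a density $p$ with $\int_\Omega|\log p|<\infty$. On a $\beta$-balanced tree with $N$ leaves, let $V$ and $V^*$ be the steady-state vectors of cell probabilities for $p$ and for the uniform density. Then $V$ and $V^*$ can be coupled so that*

$$E\sum_{i=1}^N|V_i-V_i^*|\longrightarrow0\qquad(N\to\infty),$$

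*uniformly over such trees. The law of $V^*$ is (4) if $a=0$, and $\mathrm{Dirichlet}(a,\dots,a)$ if $a\ge1$.*

*Proof.* Fix $B$ large enough that $3\varepsilon_B\le1$, and apply (13) with $\mathcal U$ equal to the skeleton. By (12) and the chain rule for relative entropy,

$$\sum_{u\in\mathcal U}\sum_jk_{uj}\log\frac{q_{uj}}{\theta_{uj}}\ge\frac M2\sum_{u\in\mathcal U}w_u\sum_jq_{uj}\log\frac{q_{uj}}{\theta_{uj}}=\frac{MD}2.$$

The two product laws defining $z_b(S_b)$ and $z_b$ differ by at most $k_b\tau(S_b)$ in total variation. There are finitely many block shapes, so

$$\sum_b\log\frac{z_b(S_b)}{z_b}\le\sum_b\frac{k_b\tau(S_b)}{z_b}\le C_BMT.$$

Consequently

$$\pi_p(dY)\le\frac{Z^*}{Z_p}\exp\{M(C_BT-D/2)\}\,\nu(dY).\tag{14}$$

Take $A=2C_B+2$, with the constant from (14). Where $D>A$, we have $C_BT-D/2\le-1$ because $T\le1$. Where $D\le A$, Lemma 7 gives $T=o(1)$ uniformly, because the depths of the blocks tend to infinity. Lemma 9 and (14) now give

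$$\pi_p(D>3\varepsilon_B)\le\exp\{-M(\varepsilon_B/2-o(1))\}.$$

It follows, using Pinsker's inequality for the second statement, that

$$ET\to0,\qquad\limsup E\sum_b|\mu(S_b)-w_b|\le\sqrt{6\varepsilon_B}.\tag{15}$$

Given $Y$, the blocks are independent. Let $R_b$ be the vector of ratios $V_i/\mu(S_b)$ over the leaves of block $b$. It differs from the vector of relative volumes by at most $2\tau(S_b)$ in $\ell^1$. The conditional law of the block's sites is within $2k_b\tau(S_b)/z_b$ in total variation of their law under uniform observations. Under the latter, the vector $R_b^*$ of relative volumes has a law that does not depend on $S_b$. We can therefore construct the $R_b^*$, independent of each other and of $Y$, so that

$$E[\|R_b-R_b^*\|_1\mid Y]\le C_B\tau(S_b).$$

Let $U$ be the concatenation of the vectors $w_bR_b^*$. Its law does not depend on $p$, and

$$\|V-U\|_1\le\sum_b|\mu(S_b)-w_b|+\sum_bw_b\|R_b-R_b^*\|_1.$$

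By (15), $\limsup E\|V-U\|_1\le\sqrt{6\varepsilon_B}$. The same argument applies to $V^*$. Joining the two couplings along $U$ shows that the least possible value of $E\|V-V^*\|_1$ has upper limit at most $2\sqrt{6\varepsilon_B}$. Let $B\to\infty$. Uniformity follows because the sequence of trees was arbitrary. ■

**COROLLARY 1.** *Under the hypotheses of Theorem 4, suppose that $a\geq1$ or that the trees are complete. Then $\sum_i|EV_i-1/N|\to0$. If $J$ is an independent uniform leaf, $NV_J$ converges in law to a variable $\zeta_\infty$ whose law does not depend on $p$. For $a\ge1$ this law is gamma with shape $a$ and mean 1. For $a=0$,*

$$\zeta_\infty=\prod_{h\ge0}(m+1)Y_h,\qquad Y_h\sim\mathrm{Beta}(\alpha_h,m\alpha_h),\qquad\alpha_h=1+\frac{(m+1)^h-1}m,$$

*with independent factors.*

*Proof.* Theorem 1 gives $EV_i^*=1/N$, and $E|NV_J-NV_J^*|=E\|V-V^*\|_1\to0$. For $a\ge1$, $V_J^*\sim\mathrm{Beta}(a,(N-1)a)$, which gives the gamma limit. For $a=0$, Theorem 1 represents $NV_J^*$ as a partial product of the displayed factors. They have mean 1 and second moment $1+m/((m+1)\alpha_h+1)$. The partial products thus form a martingale bounded in $L^2$, and converge. ■

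### 5.3. Mutual Information

For a fixed ensemble, the mutual information between a new observation and its cell label is $I=-\sum_iV_i\log V_i$. With $\zeta=NV_J$, we have $EI=\log N-E\zeta\log\zeta$. Passing to the limit requires a moment bound. Its proof adapts the stopping-time argument for reverse Hölder inequalities (Coifman & Fefferman, 1974).

**LEMMA 10.** *For every $K$ there is $\varepsilon>0$ such that $E\zeta^{1+\varepsilon}$ is bounded over all $\beta$-balanced trees and all densities with $\sup p/\inf p\le K$.*

*Proof.* We first find $r\in(0,1)$ such that $\Pr(\zeta\ge r)\ge r$ throughout this class. Fix a large $B$ and suppose $N>B$. Lemma 8 at the root bounds $M^{-1}\log(Z^*/Z_p)$ above by a constant. By (14), there is $A$ with $\pi_p(D\le A)\ge\frac12$. On this event, (10) shows that the blocks with $\mu(S_b)\ge e^{-2(A+1)}w_b$ have total weight at least $\frac12$. By (12), $w_b$ is comparable to $N_b/N$.

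Within a block, the conditional law of the sites is at least $K^{-k_b}$ times their law under uniform observations. Relative probabilities are at least $1/K$ times relative volumes. Since there are finitely many shapes, there is a constant $r'>0$ such that all entries of $R_b$ exceed $r'$ with conditional probability at least $r'$. These facts give $r$, and the last of them also covers $N\le B$.

Let $t_0,t_1,\dots$ be the path from the root to $J$, and put $\zeta_h=N\mu(S_{t_h})/N_{t_h}$. As the path and its simplices are revealed, this is a martingale from 1 to $\zeta$, with $\zeta_{h+1}\le\zeta_h/\beta$. Let $\sigma$ be the first time it is at least $2/r$. Then $\Pr(\sigma<\infty)\le r/2$, and so

$$E[\zeta_\sigma;\sigma<\infty]=1-E[\zeta;\sigma=\infty]\le1-r^2/2.$$

Given the history up to $\sigma$, formula (3) shows that $\zeta/\zeta_\sigma$ is the variable $\zeta$ for the subtree at $t_\sigma$ and the law $\mu(\cdot\mid S_{t_\sigma})$. After an affine map, this pair belongs to the same class.

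Let $H<\infty$ be the supremum of $E\zeta^{1+\varepsilon}$ over members of the class with at most $N$ leaves. Then

$$H\le(2/r)^\varepsilon+\big(2/(r\beta)\big)^\varepsilon(1-r^2/2)\,H.$$

For small $\varepsilon$ the coefficient of $H$ is below 1, which bounds $H$ independently of $N$. ■

**THEOREM 5.** *In the setting of Corollary 1, let $p$ be bounded above and away from zero. Then $EI=\log N-c_*+o(1)$, where $c_*$ does not depend on $p$. With $\psi$ the digamma function,*

$$c_*=\psi(a+1)-\log a<\frac1{2a}\qquad(a\ge1),$$

$$c_*=\sum_{h\ge0}\big[\log(m+1)+\psi(\alpha_h+1)-\psi((m+1)\alpha_h+1)\big]\qquad(a=0).$$

*Proof.* By Lemma 10, the variables $\zeta\log\zeta$ are uniformly integrable. Corollary 1 gives $E\zeta\log\zeta\to E\zeta_\infty\log\zeta_\infty$. This limit is the mean logarithm under the size-biased law. Size biasing raises the gamma shape from $a$ to $a+1$, and changes each $Y_h$ into a $\mathrm{Beta}(\alpha_h+1,m\alpha_h)$ variable. The formulas follow from the logarithmic means of these laws, and the inequality from $\psi(a)<\log a-1/(2a)$. ■

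**REMARK 4.** In the plane, the limiting loss is about $0.513$ nats for Lemmon's rule on complete trees and about $0.423$ nats for $\mathrm{CS}_1$. Storing $aN-1$ observations reduces it below $1/(2a)$ in every dimension.

## 6. SUMMARY

In dimensions above one, the steady state of the original competitive sampling rule is a Dirichlet-tree law that depends on the topology. Witnesses remove this dependence and allow the fluctuations of the cell probabilities to be made as small as desired. For both kinds of rule, the steady-state cell probabilities on balanced topologies are asymptotically distribution-free over all densities with an integrable logarithm. For uniform observations, every multiresolution topology gives a polynomial relaxation time, while some other planar topologies give an exponential one.

Several questions remain open. Theorem 4 gives no rate in $N$ and does not cover unbalanced trees. Theorem 2 concerns uniform observations and counts replacements, not observations read, and its exponent has not been optimized. A bound on the number of observations needed to reach the steady state for a general density is not proved here.

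## REFERENCES

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, **27**, 1903–1921.

Caputo, P., Labbé, C., & Lacoin, H. (2020). Mixing time of the adjacent walk on the simplex. *Annals of Probability*, **48**, 2449–2493.

Coifman, R. R., & Fefferman, C. (1974). Weighted norm inequalities for maximal functions and singular integrals. *Studia Mathematica*, **51**, 241–250.

Dennis, S. Y. (1991). On the hyper-Dirichlet type 1 and hyper-Liouville distributions. *Communications in Statistics: Theory and Methods*, **20**, 4069–4081.

Jerrum, M., & Sinclair, A. (1989). Approximating the permanent. *SIAM Journal on Computing*, **18**, 1149–1178.

Kannan, R., & Narayanan, H. (2012). Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*, **37**, 1–20.

Lemmon, M. (1994). Topologically ordered competitive sampling. *Neural Networks*, **7**, 101–111.

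Randall, D., & Winkler, P. (2005). Mixing points on an interval. In *Proceedings of ALENEX/ANALCO*. Philadelphia: SIAM.

Ritter, H., & Schulten, K. (1986). On the stationary state of Kohonen's self-organizing sensory mapping. *Biological Cybernetics*, **54**, 99–106.

Selig, T. (2013). Representations of stack triangulations in the plane. arXiv:1309.2566.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case. *Annals of Mathematical Statistics*, **18**, 529–539.

Van Hulle, M. M. (1997). The formation of topographic maps that maximize the average mutual information of the output responses to noiseless input signals. *Neural Computation*, **9**, 595–606.
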